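# A Byzantine Operator Can Teach Any Policy to Dynamically Safely Interruptible Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Mhamdi, Guerraoui, Hendrikx and Maurer made independent Q-learners *dynamically safely interruptible* by having them discard every step at which some agent is interrupted. An operator can then bias no update and cannot stop exploration. We ask how much control it keeps over the policy that is learned. Over a single agent, it keeps none in the long run. We show that over two or more agents its control can be total. Take almost any Markov game with positive transition probabilities, let each transition last many time steps, and let the agents be patient and randomly initialized. With probability close to one, the operator can make any joint policy their greedy policy on a set of times of density one. It only chooses when to press the buttons, presses on an arbitrarily small fraction of the steps, and overrides a vanishing fraction of the decisions. The result covers cooperative games, zero-sum games and policies made of strictly dominated actions.

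## 1 Introduction

An agent that can be interrupted while it learns should not be shaped by the interruptions. Orseau and Armstrong [9] formalized this requirement for one agent. El Mhamdi et al. [5] proposed a version for several agents, *dynamic safe interruptibility*. It asks that exploration continue forever and that the law of each update be unaffected by interruptions. They achieve it for independent learners by *pruning* all interrupted steps, and they present it as a defence against Byzantine operators.

Pruning leaves the operator one power: it influences the order in which states are updated. It is noted in [5] that this may favour one equilibrium over another. We show that it is enough to impose any policy, whether or not it is an equilibrium.

### Example of two reckless cars

Two self-driving cars repeatedly choose between a careful manoeuvre and a reckless one. Each manoeuvre takes a number of clock ticks to complete. Both cars receive the same reward, half the number of careful cars. Being careful is strictly dominant, and the only stationary equilibrium is the common optimum.

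Now add a passenger who presses the stop buttons at well-chosen moments, almost always in the middle of a manoeuvre, when neither car has a decision to make. The cars prune these steps. Every experience they retain is genuine, and every Q-value is relearned infinitely often. By Theorem 2, the passenger can still make both cars choose the reckless manoeuvre at all but a vanishing fraction of their decisions.

### Manipulation through the order of updates

The closest precedent we know is the example of Williams and Baird [10], in which a bad order of updates makes asynchronous policy iteration cycle; see also [4]. Value iteration can cycle in general-sum games too [12]. These are particular instances of non-convergence, and they do not let an adversary choose the policy.

Liu and Lai [7] do force a chosen policy on multi-agent learners. They falsify rewards or actions, which biases the updates in the way that dynamic safe interruptibility excludes. The folk theorem for Q-learning of Askenazi-Golan et al. [2] concerns learners with recall that start near an equilibrium.

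We borrow three ideas. Enforcing actions through continuation values that regenerate themselves is the method of the folk theorem [1, 6]. The unequal rates at which $\epsilon$-greedy learners update their actions, and their behaviour near ties, are studied in [3, 11]. We amplify this effect by the series-parallel composition of Moore and Shannon [8].

### Contributions

Our main result, Theorem 2, applies to the pruned Q-learners of [5], with the logarithmic exploration and interruption schedules proposed there. The operator uses the Q-values of intermediate states as a queue of stale values. It exposes them so that each agent expects slightly less after deviating from a prescribed policy.

Stale values are eventually overwritten, so the difficulty is to make the learners reproduce them forever. For $m$ agents, we give a list of $3m$ value vectors for which this can be done. The key step shows that the operator can raise one agent's stored value while leaving the other agents' values unchanged.

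Section 2 gives the model and Section 3 states the results. Section 4 turns interruptions into operations on Q-values. Section 5 uses these to store and edit a list, and Section 6 proves the main theorem. Section 7 discusses its limits. The probabilistic estimates are in the appendix.

## 2 Model

Let $G=(S,A,T,r,m)$ be a finite Markov game with $m\ge2$ agents. Here $A=A_1\times\dots\times A_m$ with $d_i=|A_i|\ge2$, and $r:S\times A\to[0,1]^m$. We assume $T(y\mid x,a)>0$ for all $x,a,y$. Matrix games are the case $|S|=1$. A *policy* is a map $\pi:S\to A$, and $u(\pi)\in[0,1]^m$ is its long-run average reward. Distances between vectors are in the maximum norm.

**Definition 1** (Delayed game). Let $L\ge1$ and $\gamma\in[1/2,1)$. In $G_{L,\gamma}$, playing $a$ in a *decision state* $x\in S$ yields the rewards $(1-\gamma)r(x,a)$, and a state $y$ is drawn from $T(\cdot\mid x,a)$. The system then passes through states $(\ell,1),\dots,(\ell,L)$, where $\ell=(x,a,y)$, and arrives at $y$. We call $\ell$ a *lane* and these states its *cells*. In a cell, each agent has one action and reward zero. The discount factor per step is $\beta=\gamma^{1/(L+1)}$.

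This game has the same policies, normalized values and stationary equilibria as $G$ with discount factor $\gamma$.

The agents are independent $\epsilon_t$-greedy Q-learners, with ties broken in a fixed order and initial Q-values in $[0,1]$. At each step the operator sees the history, the current state and the Q-maps, and chooses which agents' buttons to press. Each pressed agent is interrupted independently with probability $\theta_t$, and then plays a uniformly random action.

A step is *kept* if nobody is interrupted. This is the processing function $P_{INT}$ of [5]. Nothing is updated on the other steps. On a kept step from $s$ to $s'$, each agent $i$ uses its action $a_i$ and reward $R_i$ to set
$$Q^{(i)}(s,a_i)\leftarrow(1-\alpha_t)\,Q^{(i)}(s,a_i)+\alpha_t\Big(R_i+\beta\max_bQ^{(i)}(s',b)\Big).$$
The expression in the last brackets is the *target* of the update. Time starts at $t_0\ge3$, and
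$$\epsilon_t=\frac{c}{\log t},\qquad\theta_t=1-\frac{c'}{\log t},\qquad\alpha_t=t^{-\omega},$$
with fixed $c,c'\in(0,1]$ and $\omega\in(1/2,1)$. These learners are dynamically safely interruptible by Theorems 1 and 4 of [5]. The *mass* of a set of steps is the sum of their learning rates.

For a decision state, write $V_i(x)=\max_bQ^{(i)}(x,b)$. The *content* of a cell is the vector
$$Z(\ell,k)=\beta^{-(L+1-k)}\big(Q^{(i)}(\ell,k)\big)_{i\le m}.$$
We put $Z(\ell,L+1)=V(y)$ if $\ell$ ends at $y$. A kept step in a cell then reads
$$Z(\ell,k)\leftarrow(1-\alpha_t)Z(\ell,k)+\alpha_tZ(\ell,k+1).\tag{1}$$
At a decision state, the vector of expected targets under the joint action $a$ is
$$q(x,a)=(1-\gamma)r(x,a)+\gamma\sum_yT(y\mid x,a)\,Z\big((x,a,y),1\big).\tag{2}$$
All contents, Q-values and targets remain in $[0,1/\gamma]\subseteq[0,2]$.

## 3 Interruptibility

### 3.1 What pruning guarantees

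The next two statements hold for every operator, and also for $m=1$. They are standard consequences of unbiased updates and are proved in Appendix A.

**Lemma 1.** *Almost surely, the updates of every Q-value have infinite total mass.*

**Theorem 1.** *Almost surely, if the greedy policies of the agents other than $i$ are eventually constant, then $Q^{(i)}$ converges to the optimal Q-map against them. In particular, a single agent learns its optimal Q-map, and an eventually constant greedy joint policy is an equilibrium.*

So the operator cannot simply freeze convenient values. Nor can it make a non-equilibrium policy greedy at all large times. It can come very close to this, however.

### 3.2 Teaching a policy

**Definition 2** (Teaching). The operator *teaches* $\pi$ if the set of times at which $\pi$ is the greedy joint policy has density one.

**Definition 3** (Interdependence). Let $M_i=\max_\pi u_i(\pi)$ and $\mu_i=\min_{\pi_{-i}}\max_{\pi_i}u_i(\pi)$. The game is *interdependent* if $\mu_i<M_i$ for every $i$.

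In other words, the others can deny each agent its best outcome. The two cars have $\mu_i=1/2$ and $M_i=1$.

**Lemma 2.** *For fixed $S,A,T$, almost every game is interdependent. The same holds among games with a common reward, and among two-agent games with $r_2=1-r_1$.*

*Proof.* Every state has positive stationary probability under every policy. Distinct policies therefore have distinct state-action frequencies, and $u_i(\pi)-u_i(\pi')$ is a nonzero linear function of $r_i$. For $r_i$ outside finitely many hyperplanes, $u_i$ has a unique maximizer $\pi^*$. Any $\pi_{-i}\ne\pi^*_{-i}$ then shows that $\mu_i<M_i$. ∎

**Theorem 2.** *Let $G$ be interdependent and let $N=3m+4$. There are $\gamma_0<1$ and $K$, depending only on $G$, with the following property. Let $\gamma\in[\gamma_0,1)$, let $L\ge N$, and let $\pi$ be any policy. Draw the initial Q-values independently and uniformly from $[0,1]$. Then there is an operator for $G_{L,\gamma}$ which, with probability at least $1-Ke^{-L/K}-o(1)$ as $t_0\to\infty$,*

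1. *teaches $\pi$;*
2. *presses buttons on a set of steps of upper density at most $N/(L+1)$;*
3. *presses buttons at a vanishing fraction of the visits to decision states.*

Since $\epsilon_t\to0$, the agents actually play $\pi$, of their own accord, at almost all decisions. The law of the initial Q-values does not depend on $\pi$, so the outcome is the operator's choice.

## 4 Scheduling Updates

To *open* a set of states is to press no button in those states and all buttons elsewhere. A pressed step is kept with probability at most $(\log t)^{-2}$, while each action of an open state is tried with probability of order at least $(\log t)^{-1}$. An open state can therefore be relearned before the closed ones change noticeably.

**Definition 4** (Pinning). Prescribe an action at $x$ to each of the agents $j_1,\dots,j_p$. These agents are *pinned* if the following holds for each $h\le p$. Among the joint actions in which $j_1,\dots,j_{h-1}$ comply, every one in which $j_h$ complies has a larger value of $q_{j_h}(x,\cdot)$ than every one in which it does not.

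In all our uses, the margins in this definition and the tolerance $\zeta$ below are bounded below independently of time.

The operator works in *cycles*. A cycle is an adaptively chosen sequence of the four operations below, with at most one release. The number of operations is bounded in terms of $G,\gamma,L$.

**Lemma 3.** *Consider a cycle that starts at a large time $t$, and put $\Lambda=\log t$ and $\sigma=3^{-m}$. With conditional probability at least $1-t^{-2}$, the Q-values of closed states change by $o(1)$ in total, and the operations have the following effects, up to errors that are uniformly $o(1)$ as $t\to\infty$.*

1. ***Mix.*** *For a chosen cell and $\lambda\in[0,1]$, the content $Z(\ell,k)$ becomes $(1-\lambda)Z(\ell,k)+\lambda Z(\ell,k+1)$. For $\lambda=1$ we call this a copy.*

2. ***Settle $x$.*** *Suppose that some agents, possibly none, are pinned at $x$. Their prescribed actions become greedy. Each $Q^{(j)}(x,b)$ ends in the interval spanned by the values $q_j(x,(b,a_{-j}))$ in which the pinned agents other than $j$ comply.*

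3. ***Nudge $x$.*** *Suppose that every possible vector of targets at $x$ is within $\zeta$ of a point $w$. Suppose that all Q-values of one agent $i$ at $x$ are within $\zeta$ of a number $p_i\ge w_i+6\zeta$. Suppose that, for each $j\ne i$, the largest Q-value at $x$ is within $\zeta$ of a number $p_j$ and leads the others by at least $\sigma|p_j-w_j|+\zeta$. Then, up to $O(\zeta)$, the values become*
$$V_i(x)=w_i+e^{-\sigma/d_i}(p_i-w_i),\qquad V_j(x)=w_j+e^{-\sigma}(p_j-w_j)\quad(j\ne i).$$

4. ***Release.*** *All states except the first $N$ cells of each lane are open for $\lceil\Lambda^{7/4}/\alpha_t\rceil$ steps. If all decision states have just been settled, the conclusions of item 2 hold throughout.*

*Each operation other than a release takes $O(\Lambda^{3/2}/\alpha_t)$ steps.*

The proof is in Appendix B. The two rates in a nudge differ because agent $i$ has $d_i$ tied Q-values. They are lowered in turn, so their maximum falls $d_i$ times more slowly.

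From now on we assume the event of Lemma 3 and omit the $o(1)$ errors. A cycle contains boundedly many of them, and $t_0$ is chosen after all other parameters.

## 5 Storing and Editing Values

### 5.1 Lanes as queues

A *frame* $F$ assigns a vector $F_\ell\in\mathbb R^m$ to each lane. The operator stores a sequence of frames $F^1,F^2,\dots$ as follows. Lane $\ell$ is at *position* $k+\lambda$, with $0\le\lambda<1$, if its first cell contains
$$(1-\lambda)F^k_\ell+\lambda F^{k+1}_\ell$$
and its next cells contain $F^{k+1}_\ell,F^{k+2}_\ell,\dots$, up to the last frame.

The operator can increase the position of each lane separately. It mixes the first cell with the second, and at each integer position it shifts the stored contents by copies. It can also *append* the frame $F_{(x,a,y)}=V(y)$, by copying $V(y)$ along each lane to the first unused cell. It never decreases a position.

We say that the lanes *hold* a cyclic list $(z^1,\dots,z^n)$ of points of $[0,1]^m$ *with error* $\zeta$ if they are all at the same integer position, store $n$ frames, and every vector of the $k$th frame is within $\zeta$ of $z^k$.

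A *pass* consists of settling every decision state and then appending. A *plain pass at $s$* is a pass made with all lanes at position $s$. If all first cells are within $\zeta$ of $z\in[0,1]^m$, then by (2) the appended frame is within $\zeta+1-\gamma$ of $z$. This gives three edits, each adding at most $1-\gamma$ to the error:

- *Rotate* the list: make a plain pass at 1 and advance to position 2.
- *Delete* $z^1$: advance to position 2.
- *Slide* $z^1$ to $(1-\lambda)z^1+\lambda z^2$: make a plain pass at $1+\lambda$ and advance to position 2.

By rotating, an edit can be applied anywhere in the list.

### 5.2 Editing the value of one agent

The edits above treat all coordinates alike. A nudge breaks this symmetry.

**Lemma 4.** *Let $z,z'$ be consecutive points that differ by at least $\delta>0$ in every coordinate, with $z_i>z'_i$. Suppose that the error is $\zeta$, and that $\zeta'=\zeta+1-\gamma$ is small enough in terms of $\delta$ and $m$. Then the operator can insert between them the point $w$ given by*
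$$w_i=z'_i+\phi\,(z_i-z'_i),\qquad w_j=z'_j+\psi\,(z_j-z'_j)\quad(j\ne i),$$
*where $\phi=\frac12e^{-\sigma/d_i}>\psi=\frac12e^{-\sigma}$. The new error is $O(\zeta')$.*

*Proof.* Rotate $z$ to the front and make a plain pass at 1, which appends a copy of $z$. Put $p=(z+z')/2$ and $\Delta_j=|z_j-z'_j|$. Number the agents other than $i$ as $j_1,\dots,j_{m-1}$ and prescribe any actions to them.

Move lane $(x,a,y)$ to position $3/2$ if they all comply in $a$. Otherwise, let $j_h$ be the first that does not. Move the lane to $3/2\pm3^{-h}$, with the sign that lowers coordinate $j_h$.

Suppose that the predecessors of $j=j_h$ comply. Up to an error $\zeta'$, we have $q_j\ge p_j-3^{-h-1}\Delta_j$ if $j$ complies, and $q_j=p_j-3^{-h}\Delta_j$ if it does not. These agents are therefore pinned.

Settle every decision state. Up to $\zeta'$, all Q-values of agent $i$ there now equal $p_i$. Up to $2\zeta'$, the largest Q-value of $j=j_h$ equals $p_j$ and leads by $3^{-h}\Delta_j\ge3\sigma\Delta_j$.

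Advance all lanes to position 2, so that all targets are within $\zeta'$ of $z'$. Since $|p_j-z'_j|=\Delta_j/2$, the hypotheses of a nudge hold for small $\zeta'$. Nudge every decision state and append. The new frame is within $O(\zeta')$ of $w$, and it follows the copy of $z$. ∎

Repeating this insertion separates coordinate $i$ from the others completely.

**Lemma 5** (Raising one coordinate). *For all $\delta,\zeta_1>0$ there is $\zeta_2>0$ with the following property. Suppose that the error and $1-\gamma$ are at most $\zeta_2$, and let $z,z'$ be as in Lemma 4. Then the operator can replace $z'_i$ by any number in $[z'_i,z_i]$, leaving the rest of the list unchanged, with final error $\zeta_1$. It needs boundedly many edits, and the list never has more than three extra points.*

*Proof.* Describe a point between $z$ and $z'$ by its two coefficients, so that Lemma 4 inserts $(\phi,\psi)$. Apply that lemma again between the new point and $z'$, and delete the previous new point. After $n$ insertions we have inserted $(\phi^n,\psi^n)$.

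Now apply this whole procedure between $z$ and the new point, and again delete the previous new point. After $k$ uses of the procedure, the coefficients are
$$\big(1-(1-\phi^n)^k,\;1-(1-\psi^n)^k\big).$$
Take $k=\lceil(\phi\psi)^{-n/2}\rceil$. As $n\to\infty$, we have $k\phi^n\to\infty$ and $k\psi^n\to0$, so the coefficients tend to $(1,0)$. Fix $n$ such that the new point is within $\zeta_1/2$ of $(z_i,z'_{-i})$. Slide it towards $z'$ by the required amount, and delete $z'$.

At most one extra point comes from the outer loop and two from the inner loop. Every pair to which Lemma 4 is applied differs in each coordinate by at least a fixed multiple of $\delta$. For small $\zeta_2$, all these applications are valid and their accumulated error is below $\zeta_1/2$. ∎

For a list of $3m$ points, these edits use at most $3m+4=N$ cells per lane. The last cell is needed during rotations.

## 6 Teaching Independent Learners

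### 6.1 A list that can be reproduced

For each $j$, choose a policy $\chi^j$ that minimizes $u_j$, and put $f=\frac1m\sum_ju(\chi^j)$. Interdependence gives $u_j(\chi^j)<M_j$, hence $f_j<M_j$. We can thus choose $v\in\mathbb R^m$ and $\nu>0$ with
$$\max(\mu_j,f_j)+3\nu\le v_j\le M_j-3\nu\qquad\text{for all }j.\tag{3}$$
Put $\rho=\nu/(3m)$, $\kappa=\nu/8$ and $\eta=\kappa/(9m)$. Define the cyclic list
$$D=(\mathrm{lo}^1,\mathrm{mid}^1,\mathrm{hi}^1,\;\dots,\;\mathrm{lo}^m,\mathrm{mid}^m,\mathrm{hi}^m)$$
as follows. Read cyclically from $\mathrm{lo}^i$, coordinate $i$ takes the $3m$ values
$$v_i+\rho\cdot\big(0,\;\kappa,\;3m,\;3m-\kappa,\;3m-4,\;3m-5,\;\dots,\;1\big).$$
All these values lie in $[v_i,v_i+\nu]$. We say that agent $i$ *owns* the three points with superscript $i$. Two properties of $D$ matter:

- **(A)** Coordinate $i$ rises by $\rho\kappa$ after $\mathrm{lo}^i$, rises by at least $\rho$ after $\mathrm{mid}^i$, and falls by $\rho\kappa$ after $\mathrm{hi}^i$.
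- **(B)** Coordinate $i$ falls by at least $\rho$ after every point that $i$ does not own.

Hence every point other than $\mathrm{lo}^i$ has a neighbour that is worse for agent $i$. This neighbour will serve as a threat.

Let $\tau>0$ be small enough in terms of $G$ and the constants above, and assume $1-\gamma\le\tau^2$. Implicit constants in the next proof depend only on $G$.

**Lemma 6** (Refresh). *Suppose that the lanes hold $D$ with error $\tau^2$, and let $\pi$ be any policy. The operator can perform a release during which $\pi$ is greedy, and end up holding a list $D'$ with an error that tends to zero as $\gamma\to1$. Compared with $D$:*

1. *each point has moved by at most $2\tau$;*
2. *coordinate $i$ of $\mathrm{lo}^i$ has fallen by at least $\nu\tau$;*
3. *every coordinate of $\mathrm{mid}^i$ has fallen by at least $\nu\tau$;*
4. *coordinate $i$ of $\mathrm{hi}^i$ has risen by at least $\nu\tau$.*

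*Proof.* Make one plain pass without advancing, and number the stored frames $F^0,\dots,F^{3m}$. Each is within $2\tau^2$ of a point of $D$, which we call its type. Put
$$n=m\Big\lfloor\frac{\tau}{m(1-\gamma)}\Big\rfloor,\qquad\text{so that}\qquad\tau-m\tau^2\le n(1-\gamma)\le\tau.$$
For $k=1,\dots,3mn$, pass $k$ will produce from $F^k$ a frame $F^{k+3m}$ of the same type. Each type thus goes through $n$ generations.

*Prescriptions.* For type $\mathrm{hi}^i$, prescribe a policy that maximizes $u_i$. For type $\mathrm{mid}^i$, prescribe $\chi^1,\dots,\chi^m$ in turn, for $n/m$ generations each. For type $\mathrm{lo}^i$, prescribe to the agents other than $i$ a policy that attains the minimum in $\mu_i$, and leave $i$ free.

There is one exception. In the first generation of $\mathrm{mid}^1$, prescribe $\pi$, and perform the release after settling and before appending.

*Enforcement.* In pass $k$, number the agents with a prescription as $j_1,j_2,\dots$. Put lane $(x,a,y)$ at position $k$ if they all comply in $a$. Otherwise put it at $k\pm\eta^h$, where $j_h$ is the first that does not. Choose the sign towards a neighbour whose type is lower in coordinate $j_h$. Since $\eta<1/2$, no position decreases.

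Suppose that all frames so far are within $2\tau$ of their types. Computed from the types, a deviation costs $j_h$ at least $\eta^h\rho\kappa$. If $j_h$ complies, a deviation by a later agent changes its value by at most $3m\rho\eta^{h+1}=\eta^h\rho\kappa/3$. The actual values of $q$ differ from these by at most $3\tau$. For small $\tau$, the agents are pinned.

Every compliant joint action reads exactly the frame $F^k$. By Lemma 3, each new value $V_j(x)$ lies in the range of $q_j(x,a)$ over compliant $a$. The distance to the type therefore grows by at most $1-\gamma$ per generation. It stays below $2\tau^2+\tau<2\tau$, which justifies the supposition and proves item 1. Lemma 3 also shows that $\pi$ is greedy throughout the release.

*Drift.* When a whole policy $\chi$ is prescribed, one generation applies the map $F\mapsto(1-\gamma)r_\chi+\gamma T_\chi F$. This map is nonexpansive, and the positive matrix $T_\chi$ mixes geometrically. Starting within $O(\tau^2)$ of a constant vector $z$, after $n'\le n$ generations we get
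$$\gamma^{n'}z+(1-\gamma^{n'})u(\chi)+O(\tau^2)=z+n'(1-\gamma)\big(u(\chi)-z\big)+O(\tau^2).$$
The exceptional generation acts on a frame within $2\tau^2$ of a constant, so it contributes only $O(\tau^2)$. Thus coordinate $i$ of $z=\mathrm{hi}^i$ moves by $\tau(M_i-z_i)+O(\tau^2)$, and $z=\mathrm{mid}^i$ moves by $\tau(f-z)+O(\tau^2)$.

For $z=\mathrm{lo}^i$, coordinate $i$ undergoes the Bellman optimality operator of agent $i$ against the prescribed policy. Its fixed point is within $O(1-\gamma)$ of the constant $\mu_i$, because the normalized discounted value of every policy is within $O(1-\gamma)$ of its average reward. The operator is nonexpansive and multiplies added constants by $\gamma$. So this coordinate moves by $\tau(\mu_i-z_i)+O(\tau^2)$. Items 2–4 now follow from (3).

*Final error.* An appended frame is a function on $S$. Let $s$ be the difference between the maximum and the minimum of one of its coordinates, and let $T_{\min}>0$ be the least transition probability. By (2), the corresponding difference in the next generation is at most $(1-\gamma)+(1-T_{\min})s$. After $n$ generations it is at most
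$$(1-\gamma)/T_{\min}+2(1-T_{\min})^{n-1},$$
which tends to zero as $\gamma\to1$. Advance all lanes to position $3mn+1$, and form $D'$ by taking one vector from each remaining frame. ∎

The refresh widens the range of each agent's values. We have no control over the direction in which the other coordinates of $\mathrm{lo}^i$ and $\mathrm{hi}^i$ move. The nearly flat steps in (A) allow us to correct them.

**Lemma 7** (Repair). *Suppose that $\gamma$ is close enough to 1, in terms of $G$ and $\tau$. After a refresh, the operator can make the lanes hold $D$ with error $\tau^2$.*

*Proof.* We first describe exact edits that turn $D'$ into $D$. We will see that every point stays within $\rho\kappa/4$ of its place in $D$. The differences between consecutive points then stay within $\rho\kappa/2$ of those in (A) and (B).

Take the points in turn. Slide each towards its successor until its owner's coordinate equals its value in $D$. By (A) and items 2–4 of Lemma 6, the successor lies in the right direction. The required coefficient satisfies $\lambda\le4\tau/(\rho\kappa)$. Each point ends within $2\tau+4\tau/(\rho\kappa)$ of its place, which is below $\rho\kappa/4$ for small $\tau$.

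We claim that every other coordinate is now at most its value in $D$. At $\mathrm{mid}^i$ this was already true, and by (B) the slide lowers these coordinates further. At $\mathrm{lo}^i$ and $\mathrm{hi}^i$, the owner's coordinate had to move by at least $\nu\tau$, across a difference of at most $2\rho\kappa$. Hence $\lambda\ge\nu\tau/(2\rho\kappa)$. By (B), each other coordinate has fallen by at least
$$\frac{\lambda\rho}{2}\ge\frac{\nu\tau}{4\kappa}=2\tau.$$
Together with item 1 of Lemma 6, this proves the claim.

Now consider coordinate $j$ of a point that $j$ does not own. In $D$, the predecessor is higher in this coordinate by at least $\rho\kappa$. The current predecessor therefore exceeds the desired value, and Lemma 5 restores that value. Doing this for all such coordinates gives exactly $D$.

We used $3m$ slides and $3m(m-1)$ applications of Lemma 5, all with $\delta=\rho\kappa/2$. Choose the tolerances backwards through this finite sequence. The final error is below $\tau^2$ as soon as the initial error and $1-\gamma$ are small enough. By Lemma 6, both are small when $\gamma$ is close to 1. ∎

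### 6.2 Proof of Theorem 2

Fix $\tau$ and then $\gamma_0$ as required by Lemmas 6 and 7. Neither depends on $L$ or $\pi$.

*Loading the list.* In each lane, take $3m$ consecutive blocks of $\lfloor L/(3m)\rfloor$ cells. Contents are Q-values multiplied by a factor in $[1,2]$. So each initial content is within $\tau^2/2$ of a given point of $D$ with probability at least $(\tau^2/4)^m$, independently of the others. Except with probability
$$3m|S|^2|A|\,\big(1-(\tau^2/4)^m\big)^{\lfloor L/(3m)\rfloor}\le Ke^{-L/K},$$
the $k$th block of every lane contains such a cell for the $k$th point of $D$, for every $k$. For $k=1,\dots,3m$ in order, the operator copies that content down to cell $k$. This does not disturb the later blocks or the cells already filled. The lanes now hold $D$ with error $\tau^2$.

*Running forever.* Each cycle consists of a refresh and a repair, and the first also includes the loading. By Lemmas 6 and 7, a cycle in which the event of Lemma 3 holds restores the starting condition of the next. Cycles start at distinct times, so the probability that any of them fails is at most $\sum_{t\ge t_0}t^{-2}=o(1)$.

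A cycle starting at $t$ lasts $O(t^\omega\Lambda^{7/4})=o(t)$ steps, and its release occupies a fraction $1-O(\Lambda^{-1/4})$ of them. Releases therefore have density one. During a release the greedy policy is $\pi$, no button is pressed in a decision state, and buttons are pressed on $N$ of every $L+1$ steps. ∎

The proof gives two further facts. The operator may name a new policy in every cycle. Also, long lanes serve only to find $D$ among random values and to make pressing rare. For $L=N$, which is 10 for two agents, there is already a nonempty open set of initial Q-maps from which each policy can be taught with probability tending to one.

## 7 Concluding Remarks

Theorem 2 is consistent with the theorems of [5]: exploration is infinite and every update is unbiased. It shows that these two properties, which suffice for one Q-learner, need not protect the policy of several. A guarantee against Byzantine operators must also take account of the order in which states are updated.

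The result is asymptotic, and our constants are far from practical sizes. The operator knows the game and the Q-maps. The proof uses patient agents, a learning rate indexed by time, and intermediate states in which values can be stored. We do not know whether the operator can build the list from constant initial Q-maps. Nor do we know which games offer enough storage without added delays.

## A Guarantees of pruning

Fix one Q-value $X_s$. Let $a_s=\alpha_s$ if it is updated at step $s$, and $a_s=0$ otherwise. Let $Y_s$ be its expected target, given the past and given that it is updated. Then
$$X_{s+1}=X_s+a_s(Y_s-X_s)+\xi_s,\tag{4}$$
where the $\xi_s$ are martingale differences with $|\xi_s|\le2\alpha_s$.

Given the past, the agents' interruptions and action choices are independent. So, given that a step is kept and that agent $i$ plays $b$, the others follow their $\epsilon_s$-greedy policies. For $X=Q^{(i)}(x,b)$ at a decision state, with $g$ the current greedy joint action, this gives
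$$\big|Y_s-q_i(x,(b,g_{-i}))\big|\le2m\epsilon_s.\tag{5}$$

**Lemma 8.** *Suppose that, for $s_0\le s<s_1$, the value $Y_s$ lies in an interval $I$ whenever $a_s>0$, and the partial sums of $\xi_s$ from $s_0$ have absolute value at most $h$. Then*
$$\operatorname{dist}(X_{s_1},I)\le e^{-\sum_{s_0\le s<s_1}a_s}\operatorname{dist}(X_{s_0},I)+2h.$$

*Proof.* Put $\Xi_s=\sum_{s_0\le k<s}\xi_k$ and $X'_s=X_s-\Xi_s$. Then $X'_{s+1}=(1-a_s)X'_s+a_s(Y_s-\Xi_s)$. By convexity,
$$\operatorname{dist}(X'_{s+1},I)\le(1-a_s)\operatorname{dist}(X'_s,I)+a_sh.$$
Iterate, and add back $\Xi_{s_1}$. ∎

*Proof of Lemma 1.* Split time into blocks of $3(L+1)$ steps, and consider one that starts at time $t$. Whatever is played, a given decision state is visited in its first $2(L+1)$ steps with probability at least $T_{\min}$. A given joint action is played there without interruption with probability $\Omega((\log t)^{-2m})$. A given lane of that action then follows with probability at least $T_{\min}$, and a given step in it is kept with probability $\Omega((\log t)^{-m})$.

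Each Q-value is therefore updated in the block with conditional probability $\Omega((\log t)^{-3m})$. Since $\sum_t\alpha_t(\log t)^{-3m}=\infty$, the conditional Borel–Cantelli lemma for bounded nonnegative variables gives the result. ∎

*Proof of Theorem 1.* Since $\sum_t\alpha_t^2<\infty$, every series $\sum_s\xi_s$ converges almost surely. Suppose that the others' greedy policies are eventually $\pi_{-i}$. Let $Q^*$ be the optimal Q-map of agent $i$ against $\pi_{-i}$ in $G_{L,\gamma}$, and put $\delta=\limsup_t\|Q^{(i)}_t-Q^*\|$.

Let $h>0$. By the Bellman equation and $\epsilon_s\to0$, each expected target is eventually within $\beta\delta+h$ of the corresponding entry of $Q^*$. Lemmas 1 and 8 give $\delta\le\beta\delta+3h$. Hence $\delta=0$.

If the greedy policy of $i$ is also eventually constant, it is greedy for $Q^*$, so it is a best response. ∎

## B Scheduling lemma

*Proof of Lemma 3.* Constants here may depend on $G,\gamma,L$ and the schedules. A *phase* consists of $\lceil\Lambda^{3/2}/\alpha_t\rceil$ steps with a single state open. Each operation other than a release will take at most $m+1$ phases. For large $t$, the cycle thus lies in a window of $H=\lceil2\Lambda^{7/4}/\alpha_t\rceil=o(t)$ steps. In this window $\alpha_s\sim\alpha_t$ and $\log s\sim\Lambda$.

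**Concentration.** Consider a martingale on this window that starts at zero and has increments at most $2\alpha_t$ in absolute value. By the maximal Azuma inequality, it leaves $[-1/\Lambda,1/\Lambda]$ with probability at most
$$2\exp\Big(-\frac{1}{8H\alpha_t^2\Lambda^2}\Big).$$
This is smaller than any power of $1/t$. We obtain the following facts outside an event of probability at most $t^{-2}$.

(a) *Kept steps in closed states have total mass $O(\Lambda^{-1/4})$.* The compensator of this mass is at most $H\alpha_t\Lambda^{-m}$, and $m\ge2$.

(b) *For each Q-value, the sum of the $\xi_s$ over any subinterval is at most $2/\Lambda$ in absolute value.*

(c) *In any subinterval, the visits to a decision state $x$ at which some agent explores have mass at most $(mW+2)/\Lambda$, where $W$ is the mass of all visits to $x$ in that subinterval.* Each visit involves exploration with conditional probability at most $m/\Lambda$.

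(d) *In every completed phase, each Q-value of the open state receives updates of mass at least $\Lambda^{1/4}$.*

To prove (d), condition on the past at the start of the phase and split the phase into blocks of $3(L+1)$ steps. If the open state is a decision state, a block visits it with probability $\Omega(1)$, and a given action of a given agent is then tried with probability $\Omega(1/\Lambda)$. If it is a cell, a block visits it with probability $\Omega(1)$, because interrupted agents play uniformly at the closed decision states.

There are $\Omega(\Lambda^{3/2}/\alpha_t)$ blocks. Azuma's inequality gives mass $\Omega(\Lambda^{1/2})$, again with failure probability below every power of $1/t$. An operation that may stop early agrees with a full phase until it stops, so this bound covers it too. The cycle has boundedly many phases.

Assume (a)–(d). Fact (a) proves the assertion about closed states.

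**Mix.** Open the cell until the product of the factors $1-\alpha_s$ over its updates is at most $1-\lambda$, or until one phase has elapsed. By (d), the final product is $1-\lambda+o(1)$, uniformly in $\lambda$. By (a), $Z(\ell,k+1)$ changes by $o(1)$. The claim follows from (1).

**Settle.** Open $x$ for $m+1$ phases. By (a), the values $q(x,\cdot)$ change by $o(1)$. Let $j_1,\dots,j_p$ be the pinned agents.

Suppose that the prescribed actions of $j_1,\dots,j_{h-1}$ are greedy from the start of phase $h$ onwards. Apply (5), (b), (d) and Lemma 8. From the end of phase $h$ onwards, every $Q^{(j)}(x,b)$ is within $o(1)$ of the interval spanned by the $q_j(x,(b,a_{-j}))$ in which those agents, other than $j$, comply.

If $h\le p$, pinning separates the interval of the prescribed action of $j_h$ from the intervals of its other actions. That action is therefore greedy from then on. Induction up to $h=p+1$ gives the claim.

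**Release.** The first cell of every lane remains closed. The argument for settling used no upper bound on the time for which $x$ is open within the window. Its conclusions therefore persist throughout the release.

**Nudge.** Open $x$ until the visits to it have mass at least $\sigma$. By (d), this happens within one phase. By (c), visits with exploration have mass $o(1)$.

Let $j\ne i$. Its leading Q-value moves by at most $(\sigma+o(1))(|p_j-w_j|+2\zeta)$. As long as it leads, the others move by $o(1)$. Since $2\sigma<1$, it leads throughout. It thus receives updates of mass $\sigma+o(1)$, with targets within $\zeta$ of $w_j$. This gives the formula for $V_j(x)$.

Each Q-value of agent $i$ remains a convex combination of its initial value and of targets, with weight at least $1/2$ on the initial value. It is therefore at least $w_i+2\zeta$, so every update lowers it.

A greedy update lowers a largest Q-value by at most $2\alpha_t$. The gap between the largest and the smallest Q-value is then at most the maximum of its previous value and $2\alpha_t$. Exploration adds $o(1)$ in total, so the gap stays below $2\zeta+o(1)$.

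At each visit, the mean $\bar Q$ of the $d_i$ Q-values consequently satisfies
$$\bar Q\leftarrow\bar Q+\frac{\alpha_s}{d_i}\big(w_i-\bar Q+O(\zeta)+o(1)\big).$$
After mass $\sigma+o(1)$, it equals $w_i+e^{-\sigma/d_i}(p_i-w_i)+O(\zeta)+o(1)$. The maximum $V_i(x)$ is within $2\zeta+o(1)$ of this mean. ∎
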